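# When Does State-based Scheduling Pay in a Network of Control Loops?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint design of schedulers and controllers for $M$ identical linear plants with nondegenerate Gaussian noise and an average quadratic cost. The sensors share a slotted collision channel with no carrier sensing, other traffic or other losses. Schedulers and controllers may be arbitrary causal functions of local data, so they may probe the plant and signal through silence or collisions. Suppose that each sensor receives only its own acknowledgements. For a fixed plant with a nonzero optimal gain and all large $M$, we prove that round robin with certainty equivalent control is exactly optimal if and only if the plant has an eigenvalue outside the closed unit disc. For isotropic plants of dimension $n$ with pole $a\in[1,2]$, the transition occurs when $D=n(1+2M\ln a)$ is of order $\ln M$. If these sensors also hear the outcome of every slot and $M\ge3$, round robin is never optimal, but the best relative improvement on it is exponentially small in $D$, uniformly in $M$.

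## I. Introduction

Consider $M$ control loops whose sensors report to their controllers over one shared channel. The loops can take turns. Alternatively, each sensor can run a *state-based scheduler*, which requests the channel when its plant needs attention and accepts a risk of collision. Ramesh, Sandberg and Johansson [1] posed the second option as a linear quadratic Gaussian (LQG) problem. They showed that such a scheduler gives the control a dual effect, and that its silence is itself a measurement. Since the jointly optimal design appeared intractable, they proposed the suboptimal dual predictor architecture and left its network performance open. This leaves a basic question: how much can the *best* state-based design gain over taking turns?

For a single loop, event-based sampling can outperform periodic sampling at the same mean rate [2], and much is known about the optimal design [3], [4]. For networks, most results concern particular triggers and protocols [5]–[10]. Some find that time-triggered access wins [7], [8], and a similar reversal occurs for a given trigger in large consensus problems [11]. Chen, Liao and Saeedi Bidokhti [12] bound the cost of state-independent policies from below and give an approximate analysis of a state-based policy for scalar random walks. Optimal policies for one-shot estimation over a collision channel are studied in [13], [14]. Han et al. [15] improve on time-based schedules for unstable plants, using carrier sensing of negligible duration.

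A comparison between particular protocols cannot exclude a cleverer scheduler. The lower bounds known to us that cover all state-based policies use a centralized relaxation. For unstable plants this loses a constant factor, as we show in Section VI.

This paper makes two contributions. The first is an exact solution of the joint design problem when sensors receive only their own acknowledgements, as in [1]. For every exponentially unstable plant and all large $M$, no design has a lower average cost than round robin with certainty equivalent control. For every other plant with a nonzero optimal gain, a dual predictor design is strictly better when $M$ is large. Thus state-based contention stops paying precisely for the unstable plants, where one might expect it to matter most.

The second contribution is to identify the quantity that governs the gain. It is an effective dimension $D$, which combines the dimension of the plant with its instability over one round. Even if every sensor hears the outcome of every slot, the gain is exponentially small in $D$. For isotropic plants we give designs that match this bound, and the threshold for exact optimality, up to constant factors in $D$.

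All results assume identical plants and a channel on which idle, successful and collided slots take the same time. The constants are not optimized. Our proofs use three known ideas: a genie that reveals two of the colliding users, due to Molle [16], the product structure of communication transcripts [17], and a price per transmission, as in Whittle's relaxation [18].

Section II formulates the problem. Section III proves the lower bounds, and Section IV gives the matching designs and the resulting characterizations. Extensions, examples and conclusions follow in Sections V–VII.

## II. Preliminaries

We describe the network and then introduce the quantities used in the proofs.

### A. Problem Formulation

There are $M\ge2$ loops, indexed by $j$, and one channel slot per sampling period.

**Plant:** Each plant obeys
$$x^j_{k+1}=Ax^j_k+Bu^j_k+w^j_k,\qquad x^j_k\in\mathbb R^n,$$
with $(A,B)$ stabilizable. All initial states and noises are independent, zero-mean and Gaussian. The noise covariance is $R_w>0$.

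**Network:** Scheduler $j$ transmits when $\gamma^j_k=1$ and is silent when $\gamma^j_k=0$. Its packet may contain anything it knows. Delivery is indicated by
$$\delta^j_k=\gamma^j_k\prod_{i\ne j}(1-\gamma^i_k).$$
The *outcome* of a slot is idle, collision, or success together with the identity of the sender.

**State-based Scheduler:** We consider two information patterns. Under ACK, $\gamma^j_k$ is any measurable function of the loop's own states up to time $k$ and its own past $\gamma^j,\delta^j,u^j$. Under FB, it may also depend on the outcomes of all past slots.

**Controller:** The input $u^j_k$ is any measurable function of the packets delivered to controller $j$, of $\delta^j_0,\dots,\delta^j_k$, and of its past inputs. The scheduler and controller of each loop may share an independent random seed.

**Cost:** Let $Q_1,Q_2>0$, and let $S$ be the stabilizing solution of the associated Riccati equation. We measure the cost in excess of that with perfect communication:
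$$J=\limsup_{N\to\infty}\frac1N\sum_{j=1}^M\sum_{k<N}\mathbb E\big[x_k^{jT}Q_1x^j_k+u_k^{jT}Q_2u^j_k\big]-M\operatorname{tr}(SR_w).$$
Its infima over all designs under the two patterns are $J_{\rm ACK}$ and $J_{\rm FB}$.

We address two questions.

1. When is round robin with certainty equivalent control optimal?
2. When it is not, how much can be gained?

### B. Definitions and Properties

**Loss:** Put $H=Q_2+B^TSB$, $L=H^{-1}B^TSA$, $G=H^{1/2}L$ and $z^j_k=H^{1/2}(u^j_k+Lx^j_k)$. We call $|z^j_k|^2$ the *loss*, and write
$$W_N=\sum_j\sum_{k<N}\mathbb E|z^j_k|^2 .$$
By completion of squares, the double sum in $J$ equals
$$W_N+NM\operatorname{tr}(SR_w)+\sum_j\mathbb E\big[x_0^{jT}Sx_0^j-x_N^{jT}Sx_N^j\big].$$
If $J<\infty$, then $Q_1>0$ makes the last term bounded along a subsequence. Hence
$$J\ge\liminf_{N\to\infty}W_N/N. \tag{1}$$
If the expected losses are bounded, stability of $A-BL$ gives $J=\limsup W_N/N$.

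**Round Robin:** Define
$$\xi_t=G\sum_{i<t}A^{t-1-i}w_i,\qquad X_t=|\xi_t|^2,\qquad \Delta_t=\operatorname{tr}\big(GA^tR_w(GA^t)^T\big),$$
$$v_t=\mathbb EX_t=\sum_{i<t}\Delta_i,\qquad V_t=\sum_{i<t}v_i .$$
The certainty equivalent controller is $u_k=-L\hat x_k$, where $\hat x_k=x_k$ on delivery and $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$ otherwise. Round robin with this controller has cost $J_{\rm RR}=V_M$. Thus $0\le J_{\rm FB}\le J_{\rm ACK}\le J_{\rm RR}\le Mv_M$.

**Definition 2.1 (Effective Dimension).** A plant has *type* $(d,\alpha,K)$, with $d\ge1$, $\alpha\ge0$ and $K\ge1$, if $\Delta_0>0$ and, for all $s,t\ge0$,
$$\lambda_{\max}(\operatorname{Cov}\xi_t)\le v_t/d,\qquad \Delta_{t+s}\ge K^{-1}e^{\alpha s}\Delta_t,\qquad \Delta_{t+1}\le K\Delta_t .$$
The *effective dimension* of the network is then $D=d(1+\alpha M)$.

**Lemma 2.2.** *Suppose that $A$ has spectral radius $\rho\ge1$, and let $q$ be the size of its largest Jordan block with an eigenvalue of modulus $\rho$. Then $\Delta_t\asymp(t+1)^{2q-2}\rho^{2t}$. In particular, the plant has type $(1,2\ln\rho,K)$ for some $K$.*

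*Proof:* Let $\mathcal U$ be the invariant subspace of the eigenvalues of modulus at least one. Since $A-BL$ is stable, $G$ annihilates no eigenvector for these eigenvalues. By observability, $|x|^2\le C\sum_{i<n}|GA^ix|^2$ on $\mathcal U$. Replacing $x$ by $A^tx$ gives
$$\|A^t|_{\mathcal U}\|\le C'\|GA^t\|\le C''\|A^t\|.$$
Both ends have order $(t+1)^{q-1}\rho^t$. Finally, $\Delta_t\asymp\|GA^t\|^2$ because $R_w>0$. ∎

**Prices:** We use the three numbers
$$\theta=\tfrac12(v_{M-1}+v_M),\qquad \eta=\tfrac12(v_M-v_{M-1}),\qquad \Lambda=\theta M-V_M .$$
Here $\Lambda$ will serve as the price of one delivery. For a plant of type $(d,\alpha,K)$ we have $\alpha\le\ln K$, and
$$\eta\ge\frac{v_M}{2KM},\qquad \frac{Mv_M}{8K}\le\Lambda\le Mv_M,\qquad V_M\le M^2K^Mv_1, \tag{2}$$
$$v_{t+s}\ge K^{-1}e^{\alpha s}v_t,\qquad v_t\ge\frac{t\,v_M}{KM}\ \text{ if } t\ge M. \tag{3}$$
Averaging the growth condition gives $\Delta_t\ge v_M/(KM)$ for $t\ge M-1$, which yields the first and last of these bounds. Next, $\Lambda\ge\frac12\sum_{t<M}(v_M-v_t)=\frac12\sum_{i<M}(i+1)\Delta_i$. Pairing $i$ with $M-1-i$ shows that the $\Delta_i$ with $(M-1)/2\le i<M$ sum to at least $v_M/(2K)$, which gives the lower bound on $\Lambda$. The remaining bounds follow directly from the definitions.

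**Records:** For the analysis, imagine a genie that reads $\gamma^1_k,\gamma^2_k,\dots$ in order and stops after the second 1, if there is one. What it reads is the *record* of slot $k$. The record determines the outcome. Let $\mathcal F_k$ be generated by the records up to slot $k$.

Let $\omega^j$ consist of the seed, initial state and noise of loop $j$, and let $\omega^{-j}$ collect those of the other loops. Each $\gamma^j_k$ is a function of $\omega^j$ and the earlier records. The event that a given sequence of records occurs is therefore a product set. Consequently, *$\omega^1,\dots,\omega^M$ are conditionally independent given $\mathcal F_k$.* This removes the correlation between loops noted in [1].

The *predicted decision* $\bar\gamma^j_k$ is 1 if $\mathbb P(\gamma^j_k=1\mid\mathcal F_{k-1})>1/2$. It is 0 otherwise, including on histories of probability zero. A *deviation* is an event $\gamma^j_k\ne\bar\gamma^j_k$. It is *recorded* if the genie reads $\gamma^j_k$.

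**Shadow System:** Fix a loop $j$ and a time $\sigma$. We call $t$ the *age* at time $\sigma+t$. Let $\mathcal H^j_\sigma\supset\mathcal F_\sigma$ be generated by $\omega^{-j}$ and by all of $\omega^j$ except $w^j_\sigma,w^j_{\sigma+1},\dots$.

In the *shadow system*, loop $j$ takes its predicted decision in every slot after $\sigma$, with the predictions evaluated on the shadow's records. The other loops keep their policies. The shadow's records are determined by $\mathcal F_\sigma$ and $\omega^{-j}$. By induction over slots, they agree with the real records until the first recorded deviation of $j$ after $\sigma$.

As long as loop $j$ has no delivery after $\sigma$, its inputs are $\mathcal H^j_\sigma$-measurable. Its loss at age $t$ is then
$$Y_t=|b_t+\xi_t|^2,$$
where $b_t$ is $\mathcal H^j_\sigma$-measurable and $\xi_t$ is formed from $w^j_\sigma,\dots,w^j_{\sigma+t-1}$. We define $Y_t$ by this formula on the whole sample space. Anderson's inequality [19] states that translating a symmetric convex set cannot increase its centred Gaussian measure. Hence
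$$\mathbb P(Y_t\le y\mid\mathcal H^j_\sigma)\le\mathbb P(X_t\le y). \tag{4}$$
The lower bounds use no other property of the controller, so they cover every use of the dual effect.

## III. Optimal Scheduler and Controller Design

We first show that unpredictable decisions waste slots, and that they buy little in return. These two facts give a bound under FB. A finer analysis then gives exact optimality under ACK. In this section the plant has type $(d,\alpha,K)$, and $c,C$ denote positive constants that depend only on $K$.

### A. The Cost of a Deviation

Given $\mathcal F_{k-1}$, let $\beta_k$ be the sum over loops of the deviation probabilities in slot $k$. Let $\varphi_k$ be the conditional probability that the slot is not a success.

**Lemma 3.1.** *We have $\varphi_k\ge\frac12\min(\beta_k,\frac14)$. The conditional mean number of recorded deviations in slot $k$ is at most $16\varphi_k$.*

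*Proof:* The decisions are conditionally independent, and each deviation probability is at most $1/2$. We can therefore choose a set of loops whose deviation probabilities sum to some $\beta\in[\min(\beta_k,\frac14),\frac12]$. Within this set, no deviation occurs with probability at least $1/2$, and exactly one occurs with probability at least $\beta/2$. These two events give different numbers of transmitters. Whatever the other loops do, one of the events excludes success. Thus $\varphi_k\ge\beta/2$.

Whether loop $j$ is read depends only on the loops before it, and its deviation probability is at most its transmission probability. At most two transmitters are read. The mean number of recorded deviations is therefore at most $\min(\beta_k,2)\le16\varphi_k$. ∎

### B. The Value of a Deviation

We will divide each loop's time into *cycles* $[\sigma,\sigma+\tau)$ with no delivery at ages $1,\dots,\tau-1$. The *reduced cost* of a cycle is
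$$\Gamma=\sum_{t=1}^{\tau-1}Y_t-\theta\tau+\Lambda .$$
Under round robin, $\mathbb E\Gamma=0$.

**Lemma 3.2.** *Let $D\ge8$. Suppose that each $Y_t$ stochastically dominates $X_t$, and that $\tau\ge1$ is a bounded integer random variable, with arbitrary dependence between them. For any constant $\tau^0$,*
$$\mathbb E\Gamma\ \ge\ \eta\,\mathbb P(\tau\ne M)-\frac{\Lambda}{64}\,\mathbb P(\tau\ne\tau^0)-\nu,\qquad \nu=CMv_Me^{-cD}.$$

The proof is in the Appendix. We apply the lemma conditionally on $\mathcal H^j_\sigma$, with $\tau^0$ the length of the cycle in the shadow system.

### C. Schedulers with Channel Feedback

**Theorem 3.3.** *For every $M\ge2$,*
$$J_{\rm RR}-J_{\rm FB}\le CMv_Me^{-cD}.$$

*Proof:* We may assume $D\ge8$, since $J_{\rm RR}\le Mv_M$. Fix a design and a horizon $N$. For each loop, start a cycle at time 0 and at each delivery in slots $1,\dots,N-1$, and end the last cycle at $N$. The cycle lengths sum to $MN$. If $n_{\rm cyc}$ is the expected number of cycles, then
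$$W_N\ge\theta MN-\Lambda n_{\rm cyc}+\mathbb E\sum_{\rm cycles}\Gamma. \tag{5}$$

The event that a cycle of loop $j$ starts at $\sigma$ belongs to $\mathcal F_\sigma$. Its shadow length $\tau^0$ is $\mathcal H^j_\sigma$-measurable, and $\tau\ne\tau^0$ requires a recorded deviation of $j$ in one of the slots $\sigma+1,\dots,\min(\sigma+\tau,N-1)$. Let $n_{\rm dev}$ be the expected number of recorded deviations in slots $1,\dots,N-1$. By (4) and Lemma 3.2, the last term of (5) is at least $-\Lambda n_{\rm dev}/64-\nu n_{\rm cyc}$.

Lemma 3.1 gives $n_{\rm cyc}+n_{\rm dev}/16\le N+M$. Hence $W_N\ge\theta MN-(\Lambda+\nu)(N+M)$, and (1) gives $J\ge V_M-\nu$. ∎

### D. Exact Optimality with Local Acknowledgements

Two effects stand in the way of removing the remainder $\nu$. Gaussian errors are unbounded, so a sufficiently rare error justifies any number of collisions. Also, a sufficiently rare silence can be almost as informative as a packet. We handle the second effect by treating certain silences as deliveries. For the first, we use the fact that under ACK a silent sensor cannot be told to give up its slot.

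**Theorem 3.4.** *There is $C=C(K)$ such that $J_{\rm ACK}=J_{\rm RR}$ whenever $D\ge C\ln M$.*

*Proof:* Fix an ACK design and a horizon $N$, and assume $D\ge8$. All counts of slots refer to slots $1,\dots,N-1$. Put
$$\varepsilon=\kappa M^{-4},\qquad \mu=(64KM^2)^{-1},$$
where $\kappa=\kappa(K)\le1/(32K)$ is chosen in Step 6.

*Step 1: Slots and cycles.* Slot $k$ is *clean* if $\beta_k\le\varepsilon$ and exactly one loop, its *owner*, has $\bar\gamma^j_k=1$. Otherwise it is *dirty*. This is determined by $\mathcal F_{k-1}$. A dirty slot has $\varphi_k\ge\varepsilon/2$: either $\beta_k>\varepsilon$ and Lemma 3.1 applies, or the predicted decisions fail and $\varphi_k\ge1-\varepsilon$.

A non-owner that transmits in a clean slot is an *intruder*, and the slot is then *disturbed*. A clean slot that is idle is *skipped*. A loop is *served* if it succeeds or owns a skipped slot. Thus an owner is served exactly when its slot is undisturbed.

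Each loop starts its first cycle at time 0. A cycle of loop $j$ that starts at $\sigma$ ends at the first $k>\sigma$ at which one of the following holds:

- (a) loop $j$ is served;
- (b) $k=\sigma+M$, and $j$ was a recorded intruder strictly between $\sigma$ and $k$;
- (c) $k=N$.

If $k<N$, the next cycle starts at $k$. The *slots of the cycle* are those in $(\sigma,k]$. Cycle boundaries are determined by the records, and (5) still holds. Since (5) omits the losses at age 0, we may add to its right side the expected total loss $W_{\rm skip}$ of owners in skipped slots.

A cycle is *forced* if it ends by (b) alone. It is *marked* if it is not forced and its loop has a recorded deviation in one of its slots that is not skipped. Let $n_{\rm mark}$ and $n_{\rm off}$ be the expected numbers of marked cycles and of cycles with $\tau\ne M$. Let $n_{\rm dirty}$ and $n_{\rm dist}$ be the expected numbers of dirty and disturbed slots. The expected number of recorded intrusions is at most $2n_{\rm dist}$.

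*Step 2: The number of cycles.* We claim that
$$n_{\rm cyc}+\tfrac1{32}n_{\rm mark}\le N+M+3\varepsilon n_{\rm dist}-\tfrac{\varepsilon}{4}n_{\rm dirty}. \tag{6}$$
Apart from the $M$ final cycles, charge 1 for each cycle to the service that ends it or, if it is forced, to one of its intrusions. Charge $1/32$ for each marked cycle to a deviation that marks it.

By Lemma 3.1, the conditional mean charge to a dirty slot is at most $1-\varphi_k/2\le1-\varepsilon/4$. A clean slot with $I$ intruders is charged at most
$$\mathbf 1\{I=0\}+I+2\cdot\mathbf 1\{I\ge1,\ \text{owner silent}\}.$$
Let $p=\mathbb P(I\ge1\mid\mathcal F_{k-1})\le\varepsilon$. Independence and inclusion–exclusion give $\mathbb E[I\mid\mathcal F_{k-1}]\le(1+\varepsilon)p$. The mean charge is therefore at most $1+3\varepsilon p$, which proves (6).

Next we show that
$$n_{\rm dist}\le2n_{\rm off}. \tag{7}$$
Classify each clean slot by its owner's current cycle. The class is known before the slot.

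- If the owner's age is not $M$, an undisturbed slot ends a cycle with $\tau\ne M$. Since $p\le2\varepsilon(1-p)$, these slots contribute at most $2\varepsilon n_{\rm off}$.
- If the age is $M$ and (b) does not apply, a disturbance makes $\tau>M$. These slots contribute at most $n_{\rm off}$.
- If (b) applies, the slot corresponds to a distinct earlier recorded intrusion. These slots contribute at most $2\varepsilon n_{\rm dist}$.

As $\varepsilon\le1/6$, (7) follows.

*Step 3: Comparison with the shadow.* Let $\tau^0$ be the age at which loop $j$ is first served in the shadow, capped at $N-\sigma$. A cycle that is neither marked nor forced has $\tau=\tau^0$. Indeed, its only possible recorded deviation is a skip, and in that slot $j$ is served in both systems.

Let $n_f$ be the expected number of forced cycles with $\tau^0\ne M$. Given $\mathcal F_\sigma$ and $\omega^{-j}$, which determine $\tau^0$, loop $j$ intrudes in any given later slot with probability at most $\varepsilon$. This follows from conditional independence. Hence
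$$n_f\le M\varepsilon(n_{\rm off}+n_{\rm mark}+n_f).$$
Forced cycles have $\tau=M$, and $M\varepsilon\le1/2$. Therefore
$$\mathbb E\,\#\{\text{cycles with }\tau\ne\tau^0\}\le n_{\rm mark}+n_f\le2n_{\rm mark}+2M\varepsilon n_{\rm off}. \tag{8}$$

*Step 4: Cycles that do not resemble round robin.* Call a cycle *orderly* if $\sigma+M<N$ and the slots $\sigma+1,\dots,\sigma+M$ are clean and undisturbed, with distinct owners of which the last is $j$. Call it *regular* if the same holds in its shadow. Call it *good* if it is regular and $\mathbb P(\text{orderly}\mid\mathcal F_\sigma)\ge1/2$. Being good is $\mathcal H^j_\sigma$-measurable.

Let $U$ be the event that $j$ would transmit at some age in $\{1,\dots,M-1\}$ if its acknowledgements after $\sigma$ were all zero. Under ACK, and given $\mathcal F_\sigma$, the event $U$ depends only on $\omega^j$, while regularity depends only on $\omega^{-j}$. Moreover,
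$$\{\text{orderly}\}=\{\text{regular}\}\cap U^c. \tag{9}$$
On either side, $j$ is silent as predicted before age $M$. The two systems then have the same records before that age, and the other loops take the same decisions at age $M$.

Consider a cycle with $\tau=M$ and $\sigma+M<N$ whose slots are all clean and undisturbed. Its last owner is $j$. If it is not orderly, some owner repeats, and that owner completes a cycle shorter than $M$ in one of these slots. Each slot belongs to $M$ cycles, so the expected number of cycles that are not orderly is at most
$$M+n_{\rm off}+M(n_{\rm dirty}+n_{\rm dist}+n_{\rm off}).$$
By (9), $\mathbb P(\text{not good}\mid\mathcal F_\sigma)\le2\,\mathbb P(\text{not orderly}\mid\mathcal F_\sigma)$. With (7), the expected number of cycles that are not good satisfies
$$n_{\rm bad}\le2M+2Mn_{\rm dirty}+8Mn_{\rm off}. \tag{10}$$
We apply Lemma 3.2 only to these cycles.

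*Step 5: Good cycles.* Let $O$ be the event that the cycle is regular and its shadow has a skipped slot before age $M$. We claim that a regular cycle has $\tau\le M$, with $\tau=M$ outside $O\cap U$.

On $U^c$ this follows from (9). On $U$, the first transmission of $j$ is a recorded intrusion, so (b) gives $\tau\le M$. Now let $i$ own shadow slot $k\in(\sigma,\sigma+M)$. In the shadow, $i$ is silent in slots $\sigma+1,\dots,k-1$. *Under ACK, a silent loop learns nothing about the channel.* By induction, $i$ is also silent in these slots in the real system, and takes the same decision at $k$ in both. Outside $O$ it transmits, so $j$ is not served at $k$. This proves the claim.

Since $\theta\ge\eta$, a regular cycle satisfies
$$\Gamma-\eta\mathbf 1\{\tau\ne M\}\ge\sum_{t=1}^{M-1}\big(Y_t\mathbf 1\{\tau>t\}-v_t\big).$$
Outside $O$, the right side has nonnegative mean given $\mathcal H^j_\sigma$. On $O$, for any $x>0$ we use
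$$Y_t\mathbf 1\{\tau>t\}\ge\min(Y_t,xv_t)-xv_t\mathbf 1_U .$$
By (4) and the second bound in (17), the minimum has conditional mean at least $v_t(1-6e^{-x/4})$.

Write $s=\mathbb P(O\mid\mathcal F_\sigma)$ and $p_U=\mathbb P(U\mid\mathcal F_\sigma)$. The events $O$ and $U$ are conditionally independent. Taking $x=\mu/s$ gives
$$\mathbb E\big[\mathbf 1_{\rm regular}(\Gamma-\eta\mathbf 1\{\tau\ne M\})\mid\mathcal F_\sigma\big]\ge-V_M\big(\mu p_U+6se^{-\mu/(4s)}\big), \tag{11}$$
where the last term is zero if $s=0$.

We sum (11) over the cycles with $\mathbb P(\text{orderly}\mid\mathcal F_\sigma)\ge1/2$. For these, (9) gives $p_U\le1/2$ and $\mathbb P(\text{regular}\mid\mathcal F_\sigma)\ge1/2$. Thus $p_U\le2\,\mathbb P(\{\text{regular}\}\cap U\mid\mathcal F_\sigma)$. The latter event produces a recorded intrusion within the cycle, so
$$\mathbb E\sum p_U\le4n_{\rm dist}\le8n_{\rm off}. \tag{12}$$

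*Step 6: Skipped slots pay for the last term of (11).* Let $\pi_k\le\varepsilon$ be the probability that slot $k$ is skipped, given $\mathcal F_{k-1}$. On $O\cap U^c$, the shadow's skip also occurs in the real system. For the cycles in (12), it follows that
$$s\le2s(1-p_U)\le2\sum_{k=\sigma+1}^{\sigma+M-1}\mathbb E[\pi_k\mid\mathcal F_\sigma]\le2M\varepsilon .$$
Each $k$ occurs for at most $M^2$ pairs $(j,\sigma)$. Jensen's inequality gives
$$\mathbb E\sum s^3\le8M^4\sum_k\mathbb E\pi_k^3 .$$

In a skipped slot $k$, the owner has no delivery. Apply (4) at time $k-1$, together with the last bound in (17). Given $\mathcal F_{k-1}$, the resulting loss $Y_1$ has $u$-quantile at least $v_1u^2/e$. Its expectation over any event of probability $\pi_k$ is therefore at least $v_1\pi_k^3/9$. Hence
$$W_{\rm skip}\ge\frac{v_1}{72M^4}\,\mathbb E\sum s^3 .$$
This covers the last term of (11) provided that
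$$6V_Mse^{-\mu/(4s)}\le\frac{v_1s^3}{72M^4}\qquad\text{for }0<s\le2M\varepsilon. \tag{13}$$
Put $y=\mu/(4s)$, so that $y\ge M/(512K\kappa)$. By (2), inequality (13) follows from $y^2e^{-y}\le cM^{-10}K^{-M}$. This holds for all $M\ge2$ once $\kappa$ is small enough in terms of $K$.

*Step 7: Conclusion.* In (5), with $W_{\rm skip}$ added, use (11)–(13) for the good cycles. For the others use Lemma 3.2, (8) and (10). Applying (6) and (7) gives
$$\begin{aligned}W_N\ \ge\ &NV_M-M(\Lambda+2\nu)+\big(\tfrac14\Lambda\varepsilon-2M\nu\big)n_{\rm dirty}\\&+\big(\eta-(M+6)\Lambda\varepsilon-8\mu V_M-8M\nu\big)n_{\rm off}.\end{aligned}$$
By (2), each of $(M+6)\Lambda\varepsilon$ and $8\mu V_M$ is at most $\eta/4$. The coefficients of $n_{\rm dirty}$ and $n_{\rm off}$ are then nonnegative if $\nu\le cv_MM^{-4}$, which holds when $D\ge C\ln M$. In that case $W_N\ge NV_M-M(\Lambda+2\nu)$ for every $N$, and (1) gives $J\ge V_M$. ∎

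## IV. Closed-Loop System Architectures

We now construct two designs that improve on round robin, and use them to show that the preceding bounds have the right form. Both use the dual predictor architecture of [1]. The controller is the certainty equivalent one, and the scheduler thresholds a quadratic form in the prediction error $\tilde x$.

Suppose that a loop with scheduled deliveries $T$ slots apart obtains an extra delivery at age $t$. Later noise is independent and has mean zero, so the conditional mean saving is
$$\Phi=\sum_{s=0}^{T-1-t}|GA^s\tilde x|^2,\qquad \mathbb E\Phi=\sum_{s<T-t}\ \sum_{i<t}\Delta_{s+i}.$$
Like any nonnegative quadratic form in $n$ centred Gaussian variables, $\Phi$ dominates $(\mathbb E\Phi/n)\chi_1^2$.

### A. Contention Slots

Let $h=\lfloor M/4\rfloor$, and take integers $r\ge2$ and $\ell\ge1$ with $\ell r\le h$. A frame of length $T=M+\ell$ consists of one round of round robin followed by $\ell$ contention slots. Assign disjoint groups of $r$ loops from $\{h+1,\dots,2h\}$ to the contention slots. A loop transmits in its contention slot when $\Phi$ exceeds its upper $1/r$ quantile. Its age then lies in $[h,T-h]$. Let $\bar\Phi$ be the minimum of $\mathbb E\Phi$ over these ages.

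**Proposition 4.1.** *If $L\ne0$, then for an absolute constant $c_0>0$,*
$$J_{\rm RR}-J_{\rm ACK}\ge\frac{\ell}{T}\Big(\frac{c_0\bar\Phi\ln r}{n}-(Mv_{T-1}-V_M)\Big). \tag{14}$$

*Proof:* A contention slot succeeds with probability $(1-1/r)^{r-1}\ge1/e$. Each threshold is at least an absolute constant times $\bar\Phi\ln r/n$. Without the extra deliveries, a frame would cost $MV_T\le TV_M+\ell(Mv_{T-1}-V_M)$. Subtract the savings and divide by $T$. ∎

### B. Collisions as Alarms

Under FB, let $M\ge3$ and $t=\lfloor M/2\rfloor$. In round robin, loop $j=M+1-t$ has age $t$ in the slot of loop 1. Let it raise an alarm, by colliding with loop 1, when
$$\Phi'=\sum_{s=1}^{M-1-t}|GA^s\tilde x|^2>2Mv_{M+1}.$$
After a collision, $j$ transmits alone in the next slot, and the round then restarts from loop 1.

**Proposition 4.2.** *For $M\ge3$,*
$$J_{\rm RR}-J_{\rm FB}\ge\frac{\mathbb E(\Phi'-2Mv_{M+1})^+}{M+2}. \tag{15}$$
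*The right side is positive if $LA\ne0$.*

*Proof:* Alarms are independent across rounds, have a common probability $p$, and are independent of the other loops' noise. A round has mean length $M+2p$. An alarm adds $v_M+v_{M+1}$ to the cost of each other loop. For loop $j$, it replaces losses of conditional mean at least $\Phi'$ by losses of mean $V_{M+1-t}\le V_M$. The mean cost per round is thus at most $(M+2p)V_M-\mathbb E(\Phi'-2Mv_{M+1})^+$. Divide by the mean length. If $LA\ne0$, then $\Phi'$ is unbounded. ∎

### C. When State-based Scheduling Pays

**Theorem 4.3.** *Fix a plant and cost with $L\ne0$, and let $\rho$ be the spectral radius of $A$. For all sufficiently large $M$,*
$$J_{\rm ACK}=J_{\rm RR}\quad\Longleftrightarrow\quad\rho>1 .$$
*If $\rho>1$, then also $0<1-J_{\rm FB}/J_{\rm RR}\le e^{-cM}$ for all large $M$, where $c>0$ does not depend on $M$.*

*Proof:* If $\rho>1$, Lemma 2.2 gives $D=1+2M\ln\rho$ with $K$ fixed, and $LA\ne0$. The claims follow from Theorems 3.3 and 3.4, Proposition 4.2, and the bound $V_M\ge v_{M-1}\ge v_M/(1+K)$.

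If $\rho\le1$, use (14) with $\ell=1$ and $r=h$. When $\rho<1$, we have $\bar\Phi\ge\Delta_0>0$, while $Mv_M-V_M=\sum_{i<M}(i+1)\Delta_i$ is bounded. When $\rho=1$, Lemma 2.2 gives
$$\bar\Phi\ge\sum_{s,i<h}\Delta_{s+i}\asymp M^{2q}\asymp Mv_M .$$
In both cases the factor $\ln h$ makes (14) positive for large $M$. ∎

The next result allows the plant to vary with $M$. It includes the case $a=1+O(1/M)$, in which the open-loop growth over one round stays bounded.

**Theorem 4.4.** *Let $A=aI$ with $1\le a\le2$, let $B=Q_1=Q_2=R_w=I$, and put $D=n(1+2M\ln a)$. There are absolute constants $c,C>0$ for which the following hold.*

1. *If $D\ge C\ln M$, then $J_{\rm ACK}=J_{\rm RR}$.*
2. *If $D\le c\ln M$, then $J_{\rm ACK}\le(1-e^{-CD})J_{\rm RR}$.*
3. *For every $M\ge3$, we have $e^{-CD}\le1-J_{\rm FB}/J_{\rm RR}\le Ce^{-cD}$.*

*Proof:* Here $G$ is a nonzero multiple of $I$, and $\Delta_t=\Delta_0e^{\alpha t}$ with $\alpha=2\ln a$. The plant has type $(n,\alpha,4)$, so part 1 is Theorem 3.4. Summing geometric series gives, with absolute constants and for $t\ge1$,
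$$v_t\asymp\frac{\Delta_0\,te^{\alpha t}}{1+\alpha t},\qquad V_M\asymp\frac{Mv_M}{1+\alpha M}. \tag{16}$$
Hence $Mv_M\le CDV_M$, and Theorem 3.3 gives the upper bound in part 3.

For part 2, we have $\mathbb E\Phi=v_tv_{T-t}/\Delta_0$. By (16), $c_0\bar\Phi/n\ge c_1Mv_T/D$ for an absolute $c_1>0$. Choose $r=\lceil e^{2D/c_1}\rceil$. If $D\le c\ln M$ with $c$ small, then $r\le h$. With $\ell=\lfloor h/r\rfloor$, the right side of (14) is at least $(\ell/T)Mv_T\ge e^{-CD}V_M$.

This also gives the lower bound in part 3 when $D\le c\ln M$. Otherwise, use (15). By (16),
$$\mathbb E\Phi'/n=e^\alpha v_tv_{M-1-t}/(n\Delta_0)\ge c_2Mv_{M+1}/D.$$
Thus $\mathbb P(\Phi'\ge3Mv_{M+1})\ge e^{-C_1D}$, and the gain is at least $e^{-C_1D}V_M/(2M)$. Since $M<e^{D/c}$, the factor $2M$ can be absorbed into the exponent. ∎

## V. Extensions and Discussions

The exponential bound of Theorem 3.3 survives two changes to the model. In both, the plant has type $(d,\alpha,K)$ and the constants depend only on $K$.

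### A. Controllers that Listen to the Channel

In remote estimation, the receiver often observes collisions and idle slots. A collision can then carry information about a state directly to its controller.

**Proposition 5.1.** *Suppose that, under FB, the controllers also observe the outcomes of the current and all past slots. Then every design has $J\ge J_{\rm RR}-CM^{32}v_Me^{-cD}$.*

*Proof:* We may assume $D\ge248$. In the proof of Theorem 3.3, also end a cycle at its loop's 32nd recorded deviation in that cycle. Condition on $\mathcal H^j_\sigma$. The records up to an age $t<\tau$ are determined by the set of ages of these deviations. There are at most $(t+1)^{31}$ such sets, and each gives a fixed vector $b_t$. Let $Y_t$ be the loss for the empty set, and let $Y_t'$ be the minimum over all the sets. By (4) and a union bound,
$$\mathbb P(Y_t'\le y)\le(t+1)^{31}\,\mathbb P(X_t\le y).$$

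Let $E$ be the event that the cycle has a recorded deviation of $j$, and let $p=\mathbb P(E)$. In the Appendix, split $E_t=\{\tau>t\}$ into two parts. The part outside $E$ has probability 0 or $1-p$, and the loss there is $Y_t$. The part inside $E$ has probability at most $p$, and the loss there is at least $Y_t'$. The estimates for events of probability at most $p$ use only lower tails. So the coefficient of $p$ doubles, and the remainders acquire a factor $(t+1)^{31}$.

For $t<t_1$, this factor is at most $CM^{31}$. In the last range of the Appendix, $(t+1)^{31}(ev_M/v_t)^{d/4}\le CM^{31}$. This follows from (18) if $\alpha M\ge1$, and from (3) and $d\ge124$ otherwise. The remaining factor $(ev_M/v_t)^{d/4}$ is summed as before. Hence
$$\mathbb E\Gamma\ge-\Lambda p/32-CM^{32}v_Me^{-cD}.$$
The additional cycles number at most $n_{\rm dev}/32$ in expectation, so Lemma 3.1 gives $n_{\rm cyc}+n_{\rm dev}/32\le N+M$. Now (5) and (1) give the result. ∎

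For a fixed plant with $\rho>1$, the relative gain is thus still exponentially small in $M$.

### B. Retransmissions within a Sampling Period

The contention resolution mechanism in [1] may use several slots per sample.

**Proposition 5.2.** *Suppose that each sampling period has $m$ slots, and that $M=mT$ for an integer $T\ge2$. Round robin has cost $mV_T$, and every FB design has $J\ge mV_T-CMv_Te^{-cd(1+\alpha T)}$.*

*Proof:* Keep one record per slot, and measure cycles in sampling periods. Start a cycle at time 0 and in each period in which the loop has a delivery. Define $\theta,\Lambda,\nu$ with $T$ in place of $M$. Lemma 3.1 gives $n_{\rm cyc}+n_{\rm dev}/16\le mN+M$. The proof of Theorem 3.3 then gives $J\ge\theta M-m(\Lambda+\nu)=m(V_T-\nu)$ if $d(1+\alpha T)\ge8$. Otherwise the claim is trivial for $C$ large enough. ∎

## VI. Examples

The first example relates the results to the usual benchmark for event-based control. The second separates the value of state information from the cost of obtaining it through contention.

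### A. A Network of Integrators

Take $a=1$ in Theorem 4.4, so that $D=n$. For $n=1$ and large $M$, state-based access gains a fixed fraction of the cost. This agrees with the approximate analysis in [12], which gives a normalized error of $e/6$, against $1/2$ for round robin.

The scalar case is not representative. For $M\ge3$, the best relative gain under FB lies between $e^{-Cn}$ and $Ce^{-cn}$, however many loops there are. Under ACK, any gain at all requires a number of loops that is exponential in $n$.

### B. A Central Arbiter

Fix a plant with $\rho>1$, and suppose that an arbiter sees all states at no cost. In each frame of $M$ slots, give $\lfloor M/2\rfloor$ fixed pairs of loops two consecutive slots each. In the first slot of a pair, the two loops have ages $M$ and $M-1$. Their losses, if not served, are independent copies $X_M$ and $X'_{M-1}$. Serving the larger one first saves $\mathbb E(X'_{M-1}-X_M)^+$ per pair and frame.

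We have $\mathbb P(X_M\le2v_M)\ge1/2$. Also, $\mathbb P(X'_{M-1}\ge3v_M)$ is bounded away from zero, since $X'_{M-1}$ dominates $v_M\chi_1^2/(n(1+K))$. By (3), $V_M=O(v_M)$. The arbiter therefore saves a fixed fraction of $J_{\rm RR}$ for all $M$. By Theorem 4.3, no ACK design obtains any of this saving when $M$ is large.

## VII. Conclusions and Future Work

For identical loops on a collision channel, a decision that depends on the state must be unpredictable to the other loops, and unpredictable decisions waste slots. The effective dimension measures the price of a wasted slot against the value of such a decision. With local acknowledgements, once it exceeds a constant multiple of $\ln M$, round robin with certainty equivalent control solves the joint design problem exactly.

We have not determined the sharp constants, or the optimal design when the effective dimension is small. Heterogeneous plants and exogenous traffic remain open. So does carrier sensing, where an idle slot costs less than a packet and the conclusions may change.

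## Appendix: Proof of Lemma 3.2

**Gaussian estimates.** Let $X=X_t/v_t$. Then $X=\sum_i\lambda_iZ_i^2$, with independent standard normal $Z_i$, $\sum_i\lambda_i=1$ and $0\le\lambda_i\le1/d$. For $x>0$,
$$\mathbb P(|X-1|>x)\le2e^{-d\min(x,x^2)/8},\qquad \mathbb E(X-x)^+\le6e^{-x/4},\qquad \mathbb P(X\le x)\le(ex)^{d/2}. \tag{17}$$
The first two bounds follow from $\ln\mathbb Ee^{u(X-1)}\le2u^2/d$ for $|u|\le d/4$, with $u=\pm d\min(x,1)/4$ and $u=1/4$. For the third, concavity of the logarithm gives $\mathbb Ee^{-uX}\le(1+2u/d)^{-d/2}$, and we take $u=d/(2x)$ in Markov's inequality.

**Decomposition by age.** Put $p=\mathbb P(\tau\ne\tau^0)$ and $E_t=\{\tau>t\}$. For each $t$, either $\mathbb P(E_t)\le p$ or $\mathbb P(E_t^c)\le p$. Since $\theta-\eta=v_{M-1}$ and $\theta+\eta=v_M$,
$$\Gamma-\eta|\tau-M|=\sum_{t=1}^{M-1}\big(Y_t\mathbf 1_{E_t}+v_{M-1}\mathbf 1_{E_t^c}-v_t\big)+\sum_{t\ge M}(Y_t-v_M)\mathbf 1_{E_t}.$$
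Let $t_1$ be the first $t$ with $v_t>22Kv_M$, and let $s_0=\lfloor\Lambda/(128v_M)\rfloor$. By (3), $M<t_1\le CM$ and
$$ev_M/v_{t_1+s}\le e^{-2-\alpha s}\qquad(s\ge0). \tag{18}$$
Also, $V_{t_1}\le CMv_M$, and summing the first bound in (3) gives $V_{t_1}\le Cv_M/\alpha$ when $\alpha>0$. Hence $V_{t_1}\le CMv_M/(1+\alpha M)$. We treat three ranges of $t$.

**The range $t<t_1$.** Each term is at least $(Y_t-v_t)\mathbf 1_{E_t}$. Put $x=\Lambda/(128V_{t_1})$, so that $x\ge c(1+\alpha M)$ by (2). According to whether $\mathbb P(E_t)\le p$ or $\mathbb P(E_t^c)\le p$, use
$$(Y_t-v_t)\mathbf 1_{E_t}\ge-xv_t\mathbf 1_{E_t}-(v_t-xv_t-Y_t)^+$$
or
$$(Y_t-v_t)\mathbf 1_{E_t}\ge\min(Y_t-v_t,xv_t)-xv_t\mathbf 1_{E_t^c}.$$
By stochastic domination, the mean is in either case at least
$$-v_t\big(xp+\mathbb E(|X_t/v_t-1|-x)^+\big).$$
Integrating the first bound in (17) shows that the last expectation is at most $Ce^{-cD}$. This range contributes at least $-\Lambda p/128-CMv_Me^{-cD}$.

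**The range $t_1\le t<t_1+s_0$.** Each term has mean at least $-v_Mp$. This is immediate if $\mathbb P(E_t)\le p$. Otherwise, use
$$(Y_t-v_M)\mathbf 1_{E_t}\ge\min(Y_t,2v_M)-v_M-v_M\mathbf 1_{E_t^c},$$
together with $\mathbb P(X_t\le2v_M)\le(2e/22)^{1/2}<1/2$. This range contributes at least $-\Lambda p/128$.

**The range $t\ge t_1+s_0$.** Each term has mean at least $-v_M\mathbb P(X_t\le v_M)\ge-v_M(ev_M/v_t)^{d/2}$.

If $\alpha M\ge1$, then (18) gives
$$\sum_{t\ge t_1+s_0}(ev_M/v_t)^{d/2}\le3Me^{-d(1+\alpha s_0/2)}\le3Me^{-cD},$$
where we used $s_0+1\ge cM$ and $\alpha\le\ln K$.

If $\alpha M<1$, then $d\ge D/2\ge4$. By (18) and (3), the same sum is at most
$$e^{4-d}\sum_{t>M}(eKM/t)^2\le CMe^{-D/2}.$$

Adding the three ranges and using $|\tau-M|\ge\mathbf 1\{\tau\ne M\}$ proves the lemma. ∎
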